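# Wiretap Channel With Causal State Information: Tighter Bounds and the Value of Low-Rate Secure Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the discrete memoryless wiretap channel whose state is known causally to both legitimate parties, with a secure feedback link of rate $R_f$. In the bounds of Cohen and Cohen on its secrecy capacity $C_s(R_f)$, the link contributes the additive term $R_f$. We prove lower and upper bounds that are at least as tight for every channel, and strictly tighter for some.

Suppose that the two outputs are independent given the input and the state, and that the eavesdropper is less noisy in every state. Suppose also that her channel depends only on a part of the state that she observes, and that the remaining state entropy is below the main channel's capacity with state-independent inputs. For this class we determine the slope of $C_s$ at $R_f=0$ by a single-letter formula. The slope exceeds one unless, given the state, the receiver's output is a physically degraded version of the eavesdropper's.

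For every channel we show that $C_s(R_f)-C_s(0)=O(\sqrt{R_f})$ as $R_f\to0$, and some channels attain this order. For independent binary erasure channels with erasure probabilities in $(0,1)$ and a strictly better eavesdropper, $C_s(R_f)\sim\kappa R_f\ln(1/R_f)$ with an explicit $\kappa$.

## I. Introduction

In Wyner's wiretap channel [2], Alice sends a message to Bob over a noisy channel while Eve observes a second output. Csiszár and Körner [3] found the secrecy capacity of the general channel. It is zero exactly when Eve's channel is less noisy than Bob's, and the legitimate parties then need some other resource.

Two such resources are a channel state that both of them know [5] and a secure feedback link [4]. Cohen and Cohen [1] combined the two. Their scheme extracts one key from the state and has Bob send a second, fresh key over the link. They proved that this is optimal when Eve's output is a physically degraded version of Bob's.

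A fresh key yields one secret bit per feedback bit. When Bob and Eve suffer separate noises, Bob can instead describe what he received, and the question is how much more a feedback bit can then yield. The upper bound of [1] does not answer this, since it can remain positive as $R_f\to0$ on channels whose secrecy capacity without feedback is zero.

### Main Contribution

We replace both bounds of [1], for arbitrary finite channels with causal state (Theorems 1 and 2). The upper bound rests on a change of measure: given everything Alice knows, the channel outputs are within divergence $nR_f$ of memoryless outputs.

Our main result, Theorem 3, gives the exact secrecy capacity per unit feedback. It applies to channels with conditionally independent outputs and a less noisy eavesdropper, under two conditions on the state. Without state, it covers every channel with independent outputs that has positive capacity and zero secrecy capacity. In the scheme that approaches it, Alice hides rare pulses among random inputs and Bob reports the rare output blocks that have a prescribed type.

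Theorem 4 shows that, on any channel, low-rate feedback adds at most $O(\sqrt{R_f})$ to the secrecy capacity. For independent outputs it also finds the largest possible gain at each $R_f$, to first order in the logarithm of the size of the noisy output alphabet. We do not determine the whole function $C_s(R_f)$ for a general channel.

Section II defines the model and Section III reviews earlier work. Section IV states the results. Sections V and VI prove the lower and upper bounds, Section VII treats special cases, and Section VIII concludes.

## II. Problem Formulation

All alphabets are finite and all logarithms are natural. The states are i.i.d. with pmf $p(s)>0$. The channel $W(y,z|x,s)$ is memoryless, with marginals $W_Y$ and $W_Z$, written $W_{Y,s}$ and $W_{Z,s}$ in state $s$. The channel has *independent outputs* if $W=W_YW_Z$.

The message $M$ is uniform on $e^{nR}$ values. At time $i$, Bob sends $F_i\sim p(f_i|y^{i-1},s^{i-1},f^{i-1})$ over the secure link, whose alphabets satisfy $\sum_i\ln|\mathcal F_i|\le nR_f$. Alice then sends $X_i\sim p(x_i|m,x^{i-1},s^i,f^i)$. Write $F=F^n$. Bob decodes from $(Y^n,S^n,F)$. A rate is achievable if the error probability and $I(M;Z^n)/n$ both tend to zero, and $C_s(R_f)$ is the supremum of the achievable rates.

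Since Bob knows the state, we let his feedback depend on it. In the notation of [1] this amounts to taking $(Y,S)$ as his output, which changes neither bound of [1].

We write $h$ and $d(\cdot\|\cdot)$ for binary entropy and divergence. For an input law $p$ and a channel $Q$, the output law is $pQ$, and $D(Q\|W|p)=\sum_xp(x)D(Q(\cdot|x)\|W(\cdot|x))$.

## III. Related Work

### A. Channel State Information

Chia and El Gamal [5] introduced block-Markov key generation from a causally known state. Han and Sasaki [6] determined the capacity when both parties know the state non-causally. Neither model has feedback.

### B. Feedback

Ardestanizadeh et al. [4] introduced secure rate-limited feedback. Cohen and Cohen [1, Theorem 1] showed that, with state, the rates

$$\min\{I(U;Y|S),\ I(U;Y|S)-I(U;Z|S)+H(S|Z)+R_f\},\tag{1}$$

$$\min\{I(U;Y|S),\ H(S|Z,U)+R_f\}\tag{2}$$

are achievable for every $p(u)p(x|u,s)$. By functional representation, letting $U$ depend on $S$ in (1) adds nothing. Their Theorem 2 is

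$$C_s(R_f)\le\max_{p(x|s)}\min\{I(X;Y|S),\ I(X;Y|Z,S)+H(S|Z)+R_f\}.\tag{3}$$

Keys extracted from output feedback or generalized feedback appear in [7]–[9], and from erasure acknowledgments in [10]. These works show that information about Bob's output is useful. They do not determine the best use of a link of small rate.

The dependence balance bound of Gohari and Kramer [11] generalizes the converse of [4]. For two terminals, its main-channel term also bounds the key rate with free public discussion. With independent outputs and no state, that rate is $\max I(X;Y|Z)$ [12], [13]. So this bound, like (3), stays away from zero as $R_f\to0$ in the examples of Section IV-E.

### C. Secret Key Agreement and Proof Techniques

The term $G$ in Theorem 1 is a conditional form of the two-round key rate of Gohari and Anantharam [14]. Bassi, Piantanida and Shamai [9] carry reconciliation data inside a wiretap code, as we do. Our analysis uses the likelihood encoder [20], [21] and privacy amplification [22].

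Theorem 3 is modeled on Verdú's capacity per unit cost [15], from which we take the use of rare pulses. Liu, Cuff and Verdú [16] studied key per bit of communication for i.i.d. sources. Here Alice chooses the input, and only the backward link is charged.

Replacing a Markov chain by an information penalty after a change of measure is a method used for strong converses; see Tyagi and Watanabe [18]. Lemma 3 is in the spirit of the entropy continuity bounds of Polyanskiy and Wu [19]. Infinite slope in the rate of a small link is known for encoder cooperation in multiple access channels [17].

## IV. Main Results

### A. Lower Bound

**Theorem 1.** *Let $R_f>0$, and consider a joint law*

$$p(s)p(u)p(x|u,s)W(y,z|x,s)\,p(a|u,s,y)\,p(v|u,s,a,x)$$

*with $I(A;Y|X,U,S)\le R_f$. Then $C_s(R_f)\ge\min\{R_1,R_2\}$, where*

$$\begin{aligned}
R_1&=I(U;Y|S)-I(V;X|A,Y,U,S),\\
R_2&=R_f+H(S|Z,U)+[I(U;Y|S)-I(U;Z)]^++G,\\
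G&=I(A;X|U,S)-I(A;Z|U,S)+I(V;Y|A,U,S)-I(V;Z|A,U,S).
\end{aligned}$$

*The same holds for $R_f=0$ if $A$ is constant.*

Here $A$ is Bob's description of his output, and $V$ is Alice's subsequent description of her input. Constant $A$ and $V$ give the larger of (1) and (2), because $H(S|Z,U)-I(U;Z)=H(S|Z)-I(U;Z|S)$ when $U$ is independent of $S$.

### B. Upper Bound

**Theorem 2.** *For every channel,*

$$\begin{aligned}C_s(R_f)\le\sup\min\{&I(X;Y|S),\ I(V;Y|S),\\ &I(V;Y|U,S)-I(V;Z|U,S)+H(S|Z,U)+R_f-r\},\end{aligned}\tag{4}$$

*where $r=I(V;Y|X,Z,S)$. The supremum is over laws $p(s)p(x|s)W(y,z|x,s)p(v|x,s,y)$ with $r\le R_f$, and over functions $U$ of $V$.*

This implies (3), since

$$I(V;Y|U,S)-I(V;Z|U,S)\le I(V;Y|Z,S)\le I(X;Y|Z,S)+r.$$

For independent outputs and $R_f=0$, the right side of (4) is the non-causal capacity of [6]. If in addition there is no state, it is the capacity of [3].

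### C. Characterization of the Secrecy Capacity per Unit Feedback

Consider the following assumptions.

- **(A1)** The outputs are independent.
- **(A2)** There is a map $\phi$ such that $\phi(S)$ is a function of $Z$, and $W_{Z,s}$ depends on $s$ only through $\phi(s)$.
- **(A3)** $K_0<C_0$, where $K_0=H(S|\phi(S))$ and $C_0=\max_{p(x)}I(X;Y|S)$.
- **(A4)** Eve is less noisy in each state. Equivalently [24], $D(p'W_{Y,s}\|pW_{Y,s})\le D(p'W_{Z,s}\|pW_{Z,s})$ for all $s,p,p'$.

Assumption (A2) holds if the state affects only the main channel, and also if Eve sees the state. Assumption (A3) says that the key from the state does not already fill the main channel.

Define $\sigma\in[1,\infty]$ by

$$\sigma=\max\left\{1,\ \sup\frac{D(p'Q\|pW_{Y,s})-D(p'W_{Z,s}\|pW_{Z,s})}{D(Q\|W_{Y,s}|p')}\right\}.\tag{5}$$

The supremum is over states $s$, input laws $p$ of full support, input laws $p'$, and channels $Q(y|x)$ for which the denominator is positive and finite.

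**Theorem 3.** *Under (A1)–(A4), $C_s(0)=K_0$, and $C_s(R_f)\le K_0+\sigma R_f$ for all $R_f>0$. Moreover,*

$$\lim_{R_f\downarrow0}\frac{C_s(R_f)-C_s(0)}{R_f}=\sigma.$$

*Finally, $\sigma=1$ if and only if $I(X;Y|Z,S)=0$ for uniform $X$ independent of $S$.*

### D. The Largest Possible Gain

Let $k_Y$ be the least $k$ for which some map $g$ on $\mathcal Y$ is at most $k$-to-one and makes $g(Y)$ a function of $(X,S)$. Thus $k_Y\le|\mathcal Y|$, and a parallel noiseless link does not increase $k_Y$. Define $k_Z$ likewise. Put

$$\tau(r)=\max\{b-a:\ d(b\|a)\le r\},\qquad \omega_k(r)=\tau(r)\ln k+2\pi\sqrt r.$$

The function $\tau$ is nondecreasing, and it is concave because $d$ is jointly convex. Pinsker's inequality gives $\tau(r)\le\sqrt{r/2}$.

**Theorem 4.** *For every channel,*

$$C_s(R_f)\le C_s(0)+R_f+\omega_{k_Y}(R_f)+\omega_{k_Z}(R_f).\tag{6}$$

*The last term can be omitted for independent outputs. For each $R_f>0$,*

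$$\lim_{k\to\infty}\frac{\sup\,[C_s(R_f)-C_s(0)]}{\ln k}=\tau(R_f),\tag{7}$$

*where the supremum is over channels with independent outputs and $k_Y\le k$.*

### E. Examples

**Corollary 1.** *Assume independent outputs and no state.*

*(a) For binary symmetric channels with crossover probabilities $0<p_z<p_y<1/2$, let $\nu=4p_y(1-p_y)$ and $c=(1-2p_y)^2/(1-2p_z)^2$. Then*

$$\frac{\nu}{1-c}\le\sigma\le1+\frac{c}{\nu^2(1-c)}.$$

*(b) For binary erasure channels with reception probabilities $0<q_y<q_z<1$,*

$$\lim_{R_f\downarrow0}\frac{C_s(R_f)}{R_f\ln(1/R_f)}=\kappa:=\max_{q_z\le q\le1}\frac{q-q_z}{d(q\|q_y)}.$$

*(c) If $W_Y=W_Z$ and this matrix has two distinct rows with intersecting supports, then $C_s(R_f)=\Theta(\sqrt{R_f})$ as $R_f\to0$.*

In all three cases, (1) and (2) give at most $R_f$, while (3) tends to a positive constant. Both bounds of [1] are therefore strictly loose at small $R_f$. For instance, $p_y=0.4$ and $p_z=0.39$ give $5.5<\sigma<6.2$. It also follows that the expression $\max_{p(x)}\min\{H(S)+R_f,I(X;Y)\}$, given in [1, Section VII-B] as the capacity for a less noisy eavesdropper, is in general only a lower bound.

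## V. Lower Bound

### A. Proof of Theorem 1

We use the packing lemma [23] and the following form of the soft covering lemma [20]. Let $T^n$ be i.i.d., and draw $e^{nR'}$ codewords independently from $\prod_ip(a_i|T_i)$, with $R'>I(A;Y|T)$. Send a uniformly chosen codeword through $\prod_ip(y_i|a_i,T_i)$. Given $T^n$ and the codewords, the output law is then at expected total variation distance $o(1)$ from $\prod_ip(y_i|T_i)$.

Fix $\epsilon>0$ with $R=\min\{R_1,R_2\}-5\epsilon>0$; if there is none, there is nothing to prove. Set

$$\begin{aligned}
R_U&=I(U;Y|S)-\epsilon,& r_K&=R_f-I(A;Y|X,U,S),\\
R_A&=I(A;Y|U,S)+\epsilon,& r_A&=I(A;Y|X,U,S)+2\epsilon,\\
R_V&=I(V;X|A,U,S)+\epsilon,& \rho&=I(V;X|A,Y,U,S)+2\epsilon.
\end{aligned}$$

Then $R+\rho<R_U$. The Markov structure of the joint law gives

$$R_A-r_A=I(A;X|U,S)-\epsilon,\qquad R_V-\rho=I(V;Y|A,U,S)-\epsilon.\tag{8}$$

We use $B$ blocks of length $n$, with $B$ fixed as $n\to\infty$, and ignore integer rounding.

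**Codebooks.** Each block has its own independent codebook $\mathcal C$. Draw $e^{nR_U}$ words $u^n(j)$ from $p(u)$. For each $(j,s^n)$, draw $e^{nR_A}$ words $a^n(l)$ from $p(a|u,s)$. For each $(j,s^n,l)$, draw $e^{nR_V}$ words $v^n(l')$ from $p(v|u,s,a)$. Bin the indices $l$ and $l'$ at random, at rates $r_A$ and $\rho$.

**Encoding within a block.** Given a uniform index $J$, the parties proceed as follows.

1. Alice sends $X_i\sim p(x|u_i(J),S_i)$, and Bob decodes $J$.
2. Bob draws $L=l$ with probability proportional to $\prod_ip(Y_i|u_i,S_i,a_i(l))$. He feeds back its bin and a fresh uniform key $K$ of rate $r_K$.
3. Alice decodes $L$. She draws $L'=l'$ with probability proportional to $\prod_ip(X_i|u_i,S_i,a_i,v_i(l'))$. Let $\Phi$ be its bin.
4. When Bob later learns $\Phi$, he decodes $L'$.

If all weights in a draw vanish, the choice is arbitrary. Put $\Xi=(J,S^n,L,L',K)$.

**Encoding across blocks.** The first index $J_1$ is uniform. For $b\ge2$, $J_b$ has three parts:

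$$J_b^{(1)}=\Phi_{b-1}+\Gamma_b,\qquad J_b^{(2)}=M_b+h_b(\Xi_1,\ldots,\Xi_{b-1}),\tag{9}$$

and a fresh uniform remainder. The first two parts have rates $\rho$ and $R$, and the additions are modular. The $M_b$ are the messages, the $\Gamma_b$ are public uniform dithers, and the $h_b$ are public uniformly random functions. From $J_b$, Bob obtains $\Phi_{b-1}$, then $\Xi_{b-1}$, and then $M_b$.

We analyze the protocol in which every decoded index is replaced by its true value. It agrees with the actual protocol until the first decoding error. By (9), each $J_b$ is uniform and independent of the earlier blocks, the codebooks and the functions $h_2,\ldots,h_B$. So the blocks are i.i.d. and independent of these functions. We may therefore read (9) as defining $\Gamma_b$ and $M_b$.

**Decoding.** Let $\tilde P$ be the following law for one block. The indices $J,L,L',K$ are uniform, $S^n$ is i.i.d., and all of these are independent of each other and of $\mathcal C$. The triple $(X^n,Y^n,Z^n)$ is generated from the selected words by the memoryless channel $p(x,y,z|u,s,a,v)$.

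The law of a block, including its codebook, is within $o(1)$ of $\tilde P$ in total variation. To see this, first make $L$ uniform and generate $(X^n,Y^n,Z^n)$ by $p(x,y,z|u,s,a)$, keeping Alice's rule for $L'$. Since $A-(U,S,Y)-(X,Z)$ is a Markov chain, this changes only the marginal of $(\mathcal C,J,S^n,Y^n)$. By soft covering the change is $o(1)$. Now repeat the argument for $L'$, with $X^n$ in place of $Y^n$, using $V-(U,S,A,X)-(Y,Z)$.

Under $\tilde P$, the selected words, states, inputs and outputs are jointly i.i.d. Each competing word is independent of the observations, given the words and states on which it was superimposed. By the packing lemma, $R_U<I(U;Y|S)$ and (8), typicality decoding of $J$, $L$ and $L'$ succeeds with probability tending to one.

**Information leakage.** We work under the product of $B$ copies of $\tilde P$. We use the fact that, for any pmfs $P$ and $\mu$,

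$$P\{z:\ P(z)<e^{-n\epsilon}\mu(z)\}\le e^{-n\epsilon}.\tag{10}$$

Within one block,

$$\tilde P(\Xi|Z^n,\mathcal C)=e^{-n(R_U+R_A+R_V+r_K)}\,\frac{p(S^n)\,p(Z^n|u^n,S^n,a^n,v^n)}{\tilde P(Z^n|\mathcal C)}.$$

Apply (10) to the denominator twice: with $\mu=\prod_ip(z_i)$, and with $\mu=e^{-nR_U}\sum_jp(z^n|u^n(j))$, keeping only the term $j=J$. By the law of large numbers, with probability tending to one,

$$\begin{aligned}
-\tfrac1n\ln\tilde P(\Xi|Z^n,\mathcal C)&\ge R_U+R_A+R_V+r_K+H(S)-I(S,A,V;Z|U)\\
&\qquad-\min\{I(U;Z),R_U\}-2\epsilon\\
&=[R_U-I(U;Z)]^++H(S|Z,U)+R_f+G+\rho-2\epsilon\\
&\ge R_2+\rho-3\epsilon.
\end{aligned}$$

Let $E$ consist of all codebooks, all dithers and all of Eve's outputs, and fix $1\le t<B$. The dithers $\Gamma_b$ with $b>t+1$ depend only on blocks after $t$. Hence, given $E$ without $\Gamma_2,\ldots,\Gamma_{t+1}$, the posterior of $(\Xi_1,\ldots,\Xi_t)$ is the product of the one-block posteriors.

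The omitted dithers take $e^{nt\rho}$ values. By (10) with uniform $\mu$, revealing them multiplies the posterior by at most $e^{n(t\rho+\epsilon)}$, with probability tending to one. So, with probability tending to one,

$$\tilde P(\Xi_1,\ldots,\Xi_t|E)\le e^{-nt(R+\epsilon)}\quad\text{for all }1\le t<B.\tag{11}$$

Fix a value of $E$. Restrict the posterior of $(\Xi_1,\ldots,\Xi_B)$ to the sequences satisfying (11), and let $w\le1$ be its total mass. Let $\mu(m)$ be the part of this mass that (9) maps to the message tuple $m$. There are $N=e^{nR(B-1)}$ tuples. Averaging over the functions $h_b$ gives $\mathbb E\mu(m)=w/N$.

Two sequences that first differ in block $t+1$, where $0\le t\le B-2$, produce the same tuple with probability at most $e^{-nR(B-1-t)}=e^{nRt}/N$. For sequences that agree in the first $B-1$ blocks, the same bound with $t=B-1$ is trivial. By (11),

$$N\,\mathbb E\sum_m\mu(m)^2\le w^2+\sum_{t=1}^{B-1}e^{-nt\epsilon}.$$

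The Cauchy–Schwarz inequality gives $\mathbb E\sum_m|\mu(m)-w/N|\le\sqrt{Be^{-n\epsilon}}$, and the mean of $w$ tends to one. Thus the message is within $o(1)$, in total variation, of being independent of $(E,h_2,\ldots,h_B)$. The same holds in the actual protocol, so the leakage is $o(n)$.

The public randomness is independent of the message. We can therefore fix a realization with vanishing error probability and vanishing normalized leakage. The message rate is $R(B-1)/B$ and the feedback rate is at most $R_f+2\epsilon$. Appending idle channel uses scales both by $R_f/(R_f+2\epsilon)$. Let $B\to\infty$ and $\epsilon\to0$. If $R_f=0$ and $A$ is constant, omit $L$ and $K$. ∎

### B. Probing the Channel

The next lemma lets us use the forward channel almost without charge when $R_f$ is small.

**Lemma 1.** *Under (A1)–(A3) there is $t_0>0$, depending only on the channel, with the following property. Take any $m$, any $X^m$ independent of $S^m$, and any $p(a|s^m,y^m)$ and $p(v|s^m,a,x^m)$. Put $r=I(A;Y^m|X^m,S^m)$ and*

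$$G'=I(A;X^m|S^m)-I(A;Z^m|S^m)+I(V;Y^m|A,S^m)-I(V;Z^m|A,S^m).$$

*If $0<t\le t_0$, $R_f>0$ and $R_f\ge tr/m$, then $C_s(R_f)\ge K_0+t(r+G')/m$.*

*Proof.* Apply Theorem 1 to the $m$-fold channel. With probability $t$, let $U$ be a special symbol and use the given $X^m,A,V$. Otherwise let $U=X^m$ be i.i.d. from a law attaining $C_0$, with $A$ and $V$ constant. Given $U$, the input does not depend on the current states, so the resulting code is causal for the original channel.

By (A2), $H(S^m|Z^m,U)=mK_0$. Therefore

$$R_2/m\ge K_0+t(r+G')/m,\qquad R_1/m\ge(1-t)C_0-t\ln|\mathcal X|.$$

We have $(r+G')/m\le\ln|\mathcal Y|+2\ln|\mathcal X|$ and $K_0<C_0$. So the second bound exceeds the first for all $t$ below a threshold that does not depend on $m$. ∎

### C. Achievability in Theorem 3

Theorem 1 with $U=X$ and constant $A,V$ gives $C_s(R_f)\ge\min\{C_0,K_0+R_f\}$. Hence $C_s(0)\ge K_0$, and slope one is achievable.

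Now fix $s,p,p',Q$ for which the ratio in (5) exceeds one. Write the ratio as $(D_Y-D_Z)/D$, so that $D_Y>D$. Choose joint types of length $m$ that converge to $p'(x)Q(y|x)$ and vanish outside its support. Let $x_*^m$ have the input marginal of this type, and let $\mathcal T$ be the type class of its output marginal.

Let $\Theta$ be Bernoulli$(\delta)$. Alice sends $x_*^m$ if $\Theta=1$, and an i.i.d. $p$ sequence if $\Theta=0$. Let $A=1$ if $S^m=(s,\ldots,s)$ and $Y^m\in\mathcal T$, and $A=0$ otherwise. Take $V$ constant. Then

$$r\le H(A|\Theta,S^m),\qquad r+G'=H(A|Z^m,S^m).$$

Both entropies carry the factor $p(s)^m$, which cancels in their ratio. We therefore condition on $S^m=(s,\ldots,s)$ from now on.

Put $a_\theta=P(A=1|\Theta=\theta)$. The method of types gives

$$a_0=e^{-mD_Y+o(m)},\qquad a_1\ge e^{-mD-o(m)}.$$

Choose $\delta$ so that $\delta a_1=m(1-\delta)a_0$. Then $\delta\to0$, because $D_Y>D$. Also $P(\Theta=0|A=1)=1/(m+1)$, and $\bar a:=P(A=1)=e^{-mD_Y+o(m)}$. From $h(a)\le a(1-\ln a)$,

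$$H(A|\Theta)\le\bar a\left[(1-\ln a_1)+\frac{1-\ln a_0}{m+1}\right]\le\bar a\,[mD+o(m)].\tag{12}$$

Keeping only the terms with $A=1$ in $H(A|Z^m)$ gives

$$H(A|Z^m)\ge\bar a\,[-\ln\bar a-D(P_{Z^m|A=1}\|P_{Z^m})].$$

To bound the divergence, note that $P_{Z^m}\ge(1-\delta)(pW_{Z,s})^m$. Given $\Theta=1$ the input is fixed, so by (A1), $Z^m$ is independent of $A$. Its law then has divergence $mD_Z+o(m)$ from $(pW_{Z,s})^m$. Given $\Theta=0$ and $A=1$, the corresponding divergence is $O(m)$, and this case has weight $1/(m+1)$. By convexity of divergence,

$$H(A|Z^m)\ge\bar a\,[m(D_Y-D_Z)-o(m)].\tag{13}$$

For fixed large $m$, apply Lemma 1 with $t=mR_f/H(A|\Theta,S^m)$ and let $R_f\to0$. Then let $m\to\infty$. By (12) and (13),

$$\liminf_{R_f\downarrow0}\frac{C_s(R_f)-K_0}{R_f}\ge\frac{D_Y-D_Z}{D}.$$

Taking the supremum shows that the lower limit is at least $\sigma$. ∎

## VI. Upper Bound

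### A. A Change of Measure

Fix a code and let $T=(M,S^n,F,X^n)$. Define

$$\Delta=\mathbb E\ln\frac{P(Y^n,Z^n|T)}{W^n(Y^n,Z^n|X^n,S^n)}.$$

**Lemma 2.** *We have $\Delta\le nR_f-H(F|Y^n,S^n)$. Given $(T,Y^n)$, the law of $Z^n$ is $\prod_iW(z_i|X_i,S_i,Y_i)$.*

*Proof.* The joint pmf factors as $\alpha(t)\,\beta(f|y^n,s^n)\,W^n(y^n,z^n|x^n,s^n)$, where

$$\alpha(t)=p(m)\prod_ip(s_i)p(x_i|m,x^{i-1},s^i,f^i),\qquad\beta(f|y^n,s^n)=\prod_ip(f_i|y^{i-1},s^{i-1},f^{i-1}).$$

This gives the second claim, and also

$$\Delta=\mathbb E\ln\frac{\alpha(T)}{P(T)}+\mathbb E\ln\beta(F|Y^n,S^n).$$

For each $f$, $\alpha$ sums to one over $(m,s^n,x^n)$. By Jensen's inequality the first term is at most $\ln\sum_t\alpha(t)\le nR_f$. For each $(y^n,s^n)$, $\beta$ is a pmf in $f$. So the second term is at most $-H(F|Y^n,S^n)$. ∎

### B. Proof of Theorem 2

Let $R$ be achievable, and put $\Omega=(M,S^n,F)$. By secrecy, Fano's inequality and Lemma 2,

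$$\begin{aligned}
nR&\le H(\Omega|Z^n)+o(n)\\
&=I(\Omega;Y^n,S^n)-I(\Omega;Z^n)+H(\Omega|Y^n,S^n)+o(n)\\
&\le I(\Omega;Y^n,S^n)-I(\Omega;Z^n)+nR_f-\Delta+o(n).
\end{aligned}\tag{14}$$

Let $U_i=(Y^{i-1},S^{i-1},Z_{i+1}^n)$ and $V_i=(\Omega,U_i)$. Telescope the quantities $I(\Omega;Y^i,S^i,Z_{i+1}^n)$, and use that $V_i$ determines $S_i$:

$$\begin{aligned}
I(\Omega;Y^n,S^n)-I(\Omega;Z^n)&=\sum_i[I(V_i;Y_i,S_i|U_i)-I(V_i;Z_i|U_i)]\\
&=\sum_i[I(V_i;Y_i|U_i,S_i)-I(V_i;Z_i|U_i,S_i)+H(S_i|Z_i,U_i)].
\end{aligned}\tag{15}$$

Each $(S_i,X_i,Y_i,Z_i)$ has a law of the form $p(s)p(x|s)W(y,z|x,s)$. By Lemma 2, $V_i-(X_i,S_i,Y_i)-Z_i$ is a Markov chain. Since $V_i$ is a function of $(T,Y^{i-1},Z^n)$,

$$\begin{aligned}
\sum_iI(V_i;Y_i|X_i,Z_i,S_i)&\le\sum_iH(Y_i|X_i,Z_i,S_i)-H(Y^n|T,Z^n)\\
&=\Delta-\mathbb E\ln\frac{P(Z^n|T)}{W_Z^n(Z^n|X^n,S^n)}\ \le\ \Delta\ \le\ nR_f.
\end{aligned}\tag{16}$$

Next, $(F_i,S_i)$ is independent of $M$ given $(Y^{i-1},S^{i-1},F^{i-1})$. Hence

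$$nR-o(n)\le I(M;Y^n,S^n,F)=\sum_iI(M;Y_i|Y^{i-1},S^i,F^i).\tag{17}$$

The $i$th term is at most $I(M,Y^{i-1},S^{i-1},F^i;Y_i|S_i)$. This is at most $I(V_i;Y_i|S_i)$, and also at most $I(X_i;Y_i|S_i)$ because the channel is memoryless.

Choose a uniform time index and include it in both $U$ and $V$. The resulting law has the required form, and (16) gives $r\le\Delta/n\le R_f$. Now (14), (15) and (17) give (4). ∎

### C. Converse in Theorem 3

Take any law allowed in (4). By (A2), $H(S|Z,U)\le K_0$. By (A1), $Z-(X,S)-(V,Y)$ is a Markov chain, so $r=I(V;Y|X,S)$.

For a pair $(v,s)$, with $u$ determined by $v$, let $p=P_{X|u,s}$, $p'=P_{X|v,s}$ and $Q=P_{Y|X,v,s}$. Averaging over $(v,s)$,

$$\begin{aligned}
I(V;Y|U,S)&\le\mathbb E\,D(p'Q\|pW_{Y,s}),\\
I(V;Z|U,S)&=\mathbb E\,D(p'W_{Z,s}\|pW_{Z,s}),\\
r&=\mathbb E\,D(Q\|W_{Y,s}|p').
\end{aligned}$$

The first line holds because replacing $P_{Y|u,s}$ by another reference law can only increase the average divergence.

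For each $(v,s)$, the first divergence minus the second is at most $\sigma$ times the third. If the third is positive, this follows from (5); a law $p$ without full support is handled by continuity, since $p'\ll p$. If the third is zero, the difference is nonpositive by (A4).

Thus (4) gives $C_s(0)\le K_0$. For $R_f>0$ and finite $\sigma$, its third term is at most $K_0+\sigma r+R_f-r\le K_0+\sigma R_f$. Together with Section V-C, this proves the formula for the slope.

It remains to decide when $\sigma=1$. If $I(X;Y|Z,S)=0$ for the uniform input, it is zero for every input. Then (3) gives $C_s(R_f)\le K_0+R_f$, so $\sigma=1$. Otherwise use Lemma 1 with $m=1$, uniform $X$, $A=Y$ and constant $V$. By (A1), $G'=I(X;Y|Z,S)>0$, so the slope exceeds one. ∎

### D. Removing the Feedback

**Lemma 3.** *Let $T$ determine $M$, $B$, $X^n$ and $S^n$, and suppose that $\mathbb E\ln[P(Y^n|T)/W_Y^n(Y^n|X^n,S^n)]\le nr$. Given $T$, let $\hat Y^n$ have law $W_Y^n(\cdot|X^n,S^n)$. Then*

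$$|I(M;Y^n|B)-I(M;\hat Y^n|B)|\le n\,\omega_{k_Y}(r).$$

*The same holds with $Z$ in place of $Y$.*

*Proof.* First consider two laws $P,Q$ of a triple $(U,M,Y)$ in which, for each $u$, $Y$ lies in a fixed set of at most $k$ values. We claim that

$$|I_Q(M;Y|U)-I_P(M;Y|U)|\le\omega_k(D(Q\|P)).\tag{18}$$

For $0<t<1$, let $P_t=(1-t)P+tQ$ and $\imath_t=\ln[P_t(y|u,m)/P_t(y|u)]$. Then

$$\frac{d}{dt}I_{P_t}(M;Y|U)=\sum(Q-P)\,\imath_t.$$

Write $\imath_t$ as its truncation to $[0,\ln k]$ plus a remainder $\zeta_t$. The truncated part contributes at most $\ln k$ times the total variation distance between $P$ and $Q$. By data processing, that distance is at most $\tau(D(Q\|P))$.

Under $P_t$ we have $\mathbb Ee^{-\imath_t}\le1$ and $\mathbb Ee^{\imath_t}\le k$. Hence $P_t(|\zeta_t|>a)\le2e^{-a}$, and $\mathbb E\zeta_t^2\le4$. Also, $(\sqrt P+\sqrt Q)^2\le P_t/(t(1-t))$ pointwise, so

$$\sum\frac{(Q-P)^2}{P_t}\le\frac{\sum(\sqrt Q-\sqrt P)^2}{t(1-t)}\le\frac{D(Q\|P)}{t(1-t)}.$$

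By Cauchy–Schwarz, the remainder contributes at most $2\sqrt{D(Q\|P)/(t(1-t))}$ in absolute value. Since $\int_0^1dt/\sqrt{t(1-t)}=\pi$, (18) follows.

Now take $Y^n$ and $\hat Y^n$ independent given $T$, and put $U_i=(B,Y^{i-1},\hat Y_{i+1}^n)$. Telescoping gives

$$I(M;Y^n|B)-I(M;\hat Y^n|B)=\sum_i[I(M;Y_i|U_i)-I(M;\hat Y_i|U_i)].$$

For the map $g$ defining $k_Y$, we have $g(Y_i)=g(\hat Y_i)$ almost surely. Adding this variable to $U_i$ leaves the $i$th difference unchanged, and leaves at most $k_Y$ possible outputs. By data processing, the divergence between the two laws in the $i$th difference is at most

$$d_i=\mathbb E\ln\frac{P(Y_i|T,Y^{i-1})}{W_Y(Y_i|X_i,S_i)}.$$

Since $\sum_id_i\le nr$, the lemma follows from (18) and the concavity and monotonicity of $\omega_k$. ∎

*Proof of (6).* Given a feedback code, Alice can run it without feedback by simulating Bob. She draws private outputs from $W_Y(\cdot|X_i,S_i)$ and generates $F$ from them by Bob's rule. This is a causal stochastic encoder, and $T$ has the same law as before. Given $T$, the real outputs $(\hat Y^n,\hat Z^n)$ now have law $W^n$.

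Repeating this encoder defines a memoryless wiretap channel from $M$ to $((\hat Y^n,S^n),\hat Z^n)$. The wiretap coding theorem [3] gives

$$nC_s(0)\ge I(M;\hat Y^n,S^n)-I(M;\hat Z^n)\ge I(M;\hat Y^n,S^n,F)-nR_f-I(M;\hat Z^n).$$

By Lemma 2 and data processing, the original outputs $Y^n$ and $Z^n$ both satisfy the hypothesis of Lemma 3 with $r=R_f$. For independent outputs, Lemma 2 shows that $Z^n$ satisfies it with $r=0$. Apply Lemma 3 to $Y^n$ with $B=(S^n,F)$, and to $Z^n$ with constant $B$. The original code has $I(M;Y^n,S^n,F)-I(M;Z^n)\ge nR-o(n)$, so (6) follows. ∎

## VII. Special Cases

We now prove Corollary 1 and (7). All channels in this section have independent outputs and no state. In Lemma 1, data processing therefore gives $G'\ge I(V;Y|A)-I(V;Z|A)$ when $m=1$.

### A. Binary Symmetric Channels

Put $a=1-2p_y$ and $b=1-2p_z$. In (5), take $p$ uniform and let $(-1)^X$ have mean $\theta$ under $p'$. Let $Q$ shift the conditional mean of $(-1)^Y$ by $u$ for both inputs. To second order, the numerator is $[(a\theta+u)^2-b^2\theta^2]/2$ and the denominator is $u^2/(2\nu)$. Taking $\theta=au/(b^2-a^2)$ and $u\to0$ gives $\sigma\ge\nu/(1-c)$.

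For the upper bound, let $y_1,y_0,\bar y$ be the probabilities of output 1 under $p'Q$, $p'W_Y$ and $pW_Y$. Let $D$ be the denominator in (5), and put $D_0=d(y_0\|\bar y)$. The function $\ell(y)=\ln(y/(1-y))$ is $(4/\nu)$-Lipschitz on $[p_y,1-p_y]$. Data processing and Pinsker's inequality give

$$d(y_1\|\bar y)=D_0+d(y_1\|y_0)+(y_1-y_0)(\ell(y_0)-\ell(\bar y))\le D_0+D+\frac2\nu\sqrt{DD_0}.$$

The matrix $W_Y$ equals $W_Z$ followed by a binary symmetric channel that contracts divergence by the factor $c$ [25]. So Eve's divergence in (5) is at least $D_0/c$. The numerator is then at most

$$D+\frac2\nu\sqrt{DD_0}-\frac{1-c}{c}D_0\le D\left(1+\frac{c}{\nu^2(1-c)}\right).$$

This proves part (a). ∎

### B. Binary Erasure Channels

*Achievability.* Fix $q\in(q_z,1)$ and a small $a>0$. Let $X$ be Bernoulli$(\delta)$. Bob sets $A=1$ with probability $aq/q_y$ if $Y=1$, and with probability $a(1-q)/(1-q_y)$ otherwise. In the remaining cases $A=0$. Put $V=AX$.

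Given $X=0$, $A$ is independent of $Y$. Given $X=1$, the event $A=1$ has probability $a$. The reception probability is then $q$ given $A=1$, and $q_y+O(a)$ given $A=0$. Hence

$$r=\delta a\,[d(q\|q_y)+O(a)].$$

As $\delta\to0$ with $a$ fixed,

$$\begin{aligned}
P(A=1)H(X|Y,A=1)&=\delta a(1-q)\ln(1/\delta)+O(\delta),\\
P(A=1)H(X|Z,A=1)&=\delta a(1-q_z)\ln(1/\delta)+O(\delta).
\end{aligned}$$

So $G'\ge\delta a(q-q_z)\ln(1/\delta)-O(\delta)$. Apply Lemma 1 with $t=t_0$, choosing $\delta$ so that $t_0r=R_f$. Let $R_f\to0$, then $a\to0$, and optimize over $q$. The lower limit in (b) is at least $\kappa$.

*Converse.* Take a law allowed in (4). Define the random variables

$$\imath=\ln\frac{P(X|V)}{P(X|U)},\qquad q=P(Y\text{ is not erased}\,|V,X),\qquad \bar d=d(q\|q_y).$$

Then $r=\mathbb E\bar d\le R_f$ and $I(V;Z|U)=q_z\mathbb E\imath$. In the notation of Section VI-C,

$$I(V;Y|U)\le\mathbb E D(p'Q\|pW_Y)=\mathbb E D(p'Q\|p'W_Y)+\mathbb E[q\imath]\le r+\mathbb E[q\imath].$$

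The third term of (4) is thus at most $R_f+\mathbb E[(q-q_z)\imath]$.

Put $\gamma=q_z-q_y$ and $\psi(x)=x-1+e^{-x}$. Since $\mathbb Ee^{-\imath}\le1$, we have $\mathbb E\imath\ge\mathbb E\psi(\imath)$. So $\mathbb E[(q-q_z)\imath]$ is at most the mean of the left side of

$$(q-q_y)\imath-\gamma\psi(\imath)\le\bar d\,(\kappa\imath^++2/\gamma).\tag{19}$$

We verify (19) pointwise, using Pinsker's inequality $\bar d\ge2(q-q_y)^2$.

- If $\imath\le2$, then $\psi(\imath)\ge\imath^2/4$. The left side is at most $(q-q_y)^2/\gamma\le\bar d/(2\gamma)$.
- If $\imath>2$ and $q-q_y\le\gamma/2$, then $\psi(\imath)\ge\imath/2$, and the left side is nonpositive.
- Otherwise $\bar d\ge\gamma^2/2$, and the left side is at most $(q-q_z)\imath+\gamma\le\kappa\bar d\,\imath+2\bar d/\gamma$.

The variable $\bar d$ is bounded by a constant $d_{\max}$, and $\mathbb Ee^{\imath}\le2$. With $L=\ln(1/R_f)>0$,

$$\mathbb E[\bar d\,\imath^+]\le LR_f+d_{\max}\mathbb E(\imath-L)^+\le LR_f+2d_{\max}e^{-L}.$$

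Therefore $C_s(R_f)\le\kappa R_f\ln(1/R_f)+O(R_f)$, which proves part (b). ∎

### C. Identical Marginal Channels

Here $C_s(0)=0$, so (6) gives the upper bound in (c).

For the lower bound, fix an input law and a real function $g$ on $\mathcal Y$. Let $P(A=\pm1|y)=(1\pm\delta g(y))/2$. Put $V=X$ if $A=1$, and let $V$ be constant otherwise. Then $r\le I(A;Y)\le\delta^2\max g^2$.

Conditioning on $A=1$ reweights the law of $(X,Y)$ by $1+\delta g(Y)$, and that of $(X,Z)$ by $1+\delta\,\mathbb E[g(Y)|X]$. At $\delta=0$ these two laws coincide. Let $\imath(x;y)$ be their information density. Differentiating at $\delta=0$ gives

$$I(X;Y|A=1)-I(X;Z|A=1)=\delta\,\eta+O(\delta^2),\qquad \eta=\mathbb E\,\mathrm{Cov}(g(Y),\imath(X;Y)\,|\,X).$$

If $\eta>0$, Lemma 1 with $t=t_0$ and $\delta$ proportional to $\sqrt{R_f}$ finishes the proof. It remains to find such an input law and $g$.

Let $W_0\ne W_1$ be rows with intersecting supports. Give them input probabilities $1-\lambda$ and $\lambda$, with $\lambda$ small.

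If the supports differ, we may assume that $W_1$ has mass $b\in(0,1)$ outside the support of $W_0$. Let $g$ be the indicator of that set. Then $\eta=\lambda[b(1-b)\ln(1/\lambda)+O(1)]>0$.

If the supports agree, put $\Lambda=W_1/W_0$. Expanding in $\lambda$,

$$\eta=\lambda[\mathrm{Cov}_{W_1}(g,\ln\Lambda)-\mathrm{Cov}_{W_0}(g,\Lambda)]+O(\lambda^2)=\lambda\,\mathrm{Cov}_{W_1}(g,\ln\Lambda+1/\Lambda)+O(\lambda^2).$$

So $g=\ln\Lambda+1/\Lambda$ works unless it is constant. After exchanging the rows, $g=\Lambda-\ln\Lambda$ works unless it is constant. The difference of these two functions is strictly decreasing in $\Lambda$. They cannot both be constant, because $W_0\ne W_1$. This proves part (c). ∎

### D. Channels With the Largest Gain

The inequality "$\le$" in (7) follows from (6). For the reverse inequality, fix a rational $a\in(0,1)$ and $b>a$ with $d(b\|a)\le R_f$. Choose $m$ with $am$ an integer, and put $q=\lfloor k/m\rfloor$.

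The input is $(X_0,X_1,\ldots,X_m)$, where $X_0$ takes $q^{m+1}$ values and each other coordinate takes $q$ values. With $E,E'$ independent and uniform on $\{1,\ldots,m\}$, let

$$Y=(X_0,E,X_E),\qquad Z=(X_0,E',X_{E'}).$$

Then $k_Y\le k$. The marginal channels agree, so $C_s(0)=0$.

In Theorem 1 take uniform inputs and $U=X_0$. Generate $A$ from $E$ according to the following joint law. The variable $A$ is a uniform subset of size $am$. Given $A$, $E$ is uniform in $A$ with probability $b$, and uniform outside $A$ otherwise. By symmetry $E$ is uniform, and $I(A;Y|X,U)=I(A;E)=d(b\|a)\le R_f$.

With $V=(X_j)_{j\in A}$, we get $G=(b-a)\ln q$ and $R_1\ge(m+1)\ln q-m\ln q=\ln q$. Hence $C_s(R_f)\ge(b-a)\ln q$. Let $k\to\infty$ and take the supremum over $a$ and $b$. Restricting $a$ to rationals loses nothing, since moving $a$ towards $b$ decreases $d(b\|a)$. This proves (7) and completes Theorem 4. ∎

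## VIII. Conclusions

On a physically degraded wiretap channel, a secure feedback bit is worth at most one secret bit. With independent outputs it can be worth much more. Under (A1)–(A4), its value at low rates is exactly (5). When that value is infinite, the capacity can grow as $R_f\ln(1/R_f)$ or as $\sqrt{R_f}$, and no finite channel with causal state allows faster growth than $\sqrt{R_f}$.

The slope for correlated outputs, the constant in the square-root law for a fixed channel, and the general capacity at a fixed positive feedback rate are not determined here.
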